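\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{\bf Why Does the Multi-Epoch Bound Hold?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is usually run for many epochs. To explain the benefit, Xu, Qian, Li and Jin (2021) stated a high-probability excess risk bound of $\widetilde O(1/n^2)$ for multi-pass SGD on non-convex least squares under the Polyak-\L ojasiewicz (PL) condition. Their argument goes through uniform convergence of gradients. We prove their theorem, with its constants, from a single step of gradient \emph{ascent}. The proof is short because the hypotheses are degenerate: a bounded risk that satisfies the PL condition everywhere is constant. We therefore add two elementary arguments that do not use this collapse. The first gives the same inequality when boundedness is assumed only at the initial point, and shows that the sparsity hypothesis is degenerate too. The second drops sparsity as well. It gives the rate $O(1/n^2)$ for the same algorithm, with larger constants, on a class of problems that includes noiseless linear regression with bounded inputs.
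\end{abstract}

\section{Introduction}
Let $\cS=\{\z_1,\dots,\z_n\}$ be independent examples from a distribution $\cP$, and let $\ell$ be a non-negative loss. A learner has access to the {\bf empirical risk} $F_\cS$ and is judged by the {\bf expected risk} $F$, where
\begin{align}
F_\cS(\w):=\frac1n\sum_{i=1}^n\ell(\w;\z_i),\qquad F(\w):=\E_{\z\sim\cP}[\ell(\w;\z)],\qquad \w\in\R^d.
\end{align}
Starting from a fixed point $\w_0$, stochastic gradient descent (SGD) processes one example at a time:
\begin{align}\label{eq:sgd}
\w_k=\w_{k-1}-\eta_k\g_k,\qquad \g_k:=\nabla\ell(\w_{k-1};\z_{i_k}).
\end{align}
During the first epoch each example is independent of the current iterate. This independence is lost afterwards, which makes the {\bf excess risk} $F(\w_k)-\min F$ harder to control.

The usual remedies are algorithmic stability \citep{hardt} and uniform convergence. \citet{xu} take the second route. Their main result (their Theorem~3) is an excess risk bound of $\widetilde O(1/n^2)$ for non-convex least squares under the PL condition \citep{polyak}. Their argument combines Bousquet's inequality, the Klein--Rio inequality, symmetrization, Dudley's entropy integral and covering numbers of approximately sparse vectors. Rates of this order have since been obtained under other hypotheses, by uniform convergence of gradients \citep{li} and by stability of gradients \citep{zhu}. We know of no other published proof of the theorem of Xu et al. Moreover, the uniform gradient bound on which their argument rests is false as stated (Appendix~\ref{app}). This raises a question:
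\begin{center}
\bf Is the $\widetilde O(1/n^2)$ bound true, and what is needed to prove it?
\end{center}
It is true, and one displayed inequality proves it (Theorem~\ref{thm:main}): the hypotheses force $F\equiv0$. The tension behind this is known. \citet{nguyen} point out that bounded stochastic gradients are incompatible with strong convexity, and \citet[Section~3]{karimi26} record the same conflict for the PL condition. \citet[Theorem~2.1]{masiha} follow the gradient uphill to show that global PL inequalities with smaller exponents force a smooth function to be constant. Our contribution in Theorem~\ref{thm:main} is to notice that an argument of this kind settles the theorem of Xu et al.

One may object that boundedness was meant to hold only where SGD runs. Theorem~\ref{thm:local} covers that reading. Its idea, which we have not seen used for this problem, is that the last examples of the first epoch arrive too late to be fitted. Theorem~\ref{thm:rate} then proves the $1/n^2$ rate with neither global boundedness nor sparsity. Its first half adapts the linear convergence of SGD under interpolation \citep{bassily,vaswani}, for which \citet{galli} give high-probability bounds when every individual loss is smooth. The proof of Theorem~\ref{thm:main} does not depend on these two supplements.

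\section{Preliminaries and Notations}
An example is a pair $\z=(\x,y)$, and $f(\w;\x)$ is a predictor that is differentiable in $\w$. The residual and the loss are
\[
r(\w;\z):=f(\w;\x)-y,\qquad \ell(\w;\z):=\tfrac12r(\w;\z)^2.
\]
The norm $\|\cdot\|$ is Euclidean. As in \citet{xu}, we assume throughout that $\min F=0$. Their Assumption~1 and their PL condition are the following four statements, which we separate for later reference.
\begin{ass}\label{ass}
There are constants $G,B,L,\mu>0$ such that, for all $\w,\bu\in\R^d$ and all $\z$,
\begin{itemize}
\item[(i)] $\|\nabla f(\w;\x)\|\le G$ and $\nabla F(\w)=\E_\z[\nabla\ell(\w;\z)]$;
\item[(ii)] $|y|+|f(\w;\x)|\le B$;
\item[(iii)] $\|\nabla F(\w)-\nabla F(\bu)\|\le L\|\w-\bu\|$;
\item[(iv)] $\|\nabla F(\w)\|^2\ge2\mu F(\w)$.
\end{itemize}
\end{ass}
Write $\kappa:=G^2/\mu$. Integrating (iii) along a segment gives the two-sided inequality
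\begin{align}\label{eq:smooth}
\bigl|F(\bu)-F(\w)-\langle\nabla F(\w),\bu-\w\rangle\bigr|\le\frac L2\|\bu-\w\|^2.
\end{align}

\begin{definition}[Sparse residuals]\label{def:sparse}
A point $\w$ is $s$-sparse if the vector $\brho=(r(\w;\z_i))_{i\le n}$ satisfies $\|\brho\|_1\le\sqrt s\,\|\brho\|$.
\end{definition}
Xu et al.\ assume that the iterates from $\w_n$ onward are $s$-sparse with $s\ll n$; in their notation, $\w_t\in\Omega(\widehat r_t,s)$.

The first epoch samples without replacement, so after relabeling we may take $i_k=k$ for $k\le n$. Its learning rate is a constant $\eta_0$. The main theorem of Xu et al.\ does not restate $\eta_0$, but their Theorem~1 uses
\begin{align}\label{eq:eta0}
\eta_0=\frac1{\mu n}\log\frac{n\mu^2F(\w_0)}{4G^2B^2L}\le\frac{\log n}{\mu n}.
\end{align}
To check the inequality, note that $\|\nabla F\|^2\le2G^2F$ by (i), and $\|\nabla F\|^2\le2LF$ by \eqref{eq:smooth} and $F\ge0$. So (iv) at any one point with $F>0$ gives $\mu\le L$ and $\kappa\ge1$. Also $F(\w_0)\le B^2/2$ by (ii) at $\w_0$.

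After the first epoch, SGD makes $t$ more steps with learning rate $\eta$, where
\begin{align}\label{eq:param}
\eta:=\min\Bigl(\frac1{n^2},\frac1L\Bigr),\qquad \theta:=\frac{\eta G^2B^2L}{\mu},\qquad T:=\frac2{\eta\mu}\log\frac{F(\w_n)}{\theta},\qquad t:=\lfloor T\rfloor.
\end{align}
(Xu et al.\ write $\w_1$ for our $\w_n$ here.) If $F(\w_n)\le\theta$, we set $t=0$ and replace the first term on the right of \eqref{eq:main} below by zero. Our proofs allow arbitrary indices $i_k$ for $k>n$.

\section{Main Results}
We begin with Theorem~3 of \citet{xu}. It contains an unspecified universal constant $C$, and we prove it for every value of that constant. Throughout, $\delta\in(0,1)$.

\begin{thm}[Original Statement]\label{thm:main}
Let Assumption~\ref{ass} hold, let the iterates from $\w_n$ onward be $s$-sparse, and let
\begin{align}\label{eq:n}
n\ge6C^2\kappa\Bigl[\log\frac1\delta+s\log\Bigl(\frac{2n}s\Bigr)(1+\log n)^2\Bigr].
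\end{align}
For the parameters \eqref{eq:param} and any $\eta_0$, with probability at least $1-\delta$,
\begin{align}\label{eq:main}
F(\w_{n+t})\le\frac{3C^2G^2B^2\log^2(T/\delta)}{\mu n^2}+\frac{2\eta G^2B^2L}{\mu}.
\end{align}
In fact, Assumption~\ref{ass} alone implies that $F\equiv0$.
\end{thm}

We now weaken the hypotheses so that $F$ need not vanish. For the rest of this section, (ii) is required \emph{only at} $\w_0$. Our tool is the largest residual
\[
M(\w):=\esssup_{\z\sim\cP}|r(\w;\z)|.
\]
It is finite at $\w_0$ and $G$-Lipschitz by (i). Discard the null set of examples with $|r(\w;\z)|>M(\w)$ for some rational $\w$. By continuity, $|r(\w;\z)|\le M(\w)$ then holds for all $\w$ and $\z$. In particular, if $M(\w_k)=0$, then $F(\w_k)=0$ and SGD never moves again.

\begin{lem}\label{lem}
Under (i), (iii) and (iv), $M(\w)^2\le2\kappa F(\w)$ for every $\w$.
\end{lem}

The next theorem treats sparsity first as a standing assumption, as in Theorem~\ref{thm:main}, and then as a random event.

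\begin{thm}[Without Global Boundedness]\label{thm:local}
Assume (i), and (ii) at $\w_0$. Let $1\le s<n/2$ and $0<\eta_0\le\log(n)/(\mu n)$.
\begin{itemize}
\item[(a)] If \eqref{eq:n} holds with $C\ge1$ and $\w_n$ is almost surely $s$-sparse, then almost surely $F(\w_k)=0$ for all $k\ge n$. In particular, \eqref{eq:main} holds.
\item[(b)] If (iii) and (iv) hold and $n\ge16\kappa^2(2s+\log(1/\delta))\log n$, then the probability that $\w_n$ is $s$-sparse and \eqref{eq:main} fails is at most $\delta$.
\end{itemize}
\end{thm}
\noindent{\bf Remark.} Part (a) uses neither (iii) nor (iv), so it survives any localization of those conditions. It also exposes a second degeneracy. The proof shows that $M(\w_n)=0$, while $M(\w_k)\ge(1-\eta_0G^2)M(\w_{k-1})$ for $k\le n$, with $\eta_0G^2<1$. So almost sure sparsity is possible only if $\w_0$ is already optimal. Some restriction on $\eta_0$ is necessary (Appendix~\ref{app}). The sample size in part (b) is quadratic in $\kappa$, and we do not claim part (b) under \eqref{eq:n} alone.

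\medskip
Finally we remove sparsity. The remaining hypotheses are not degenerate: they hold, for example, in noiseless linear regression with bounded inputs, from any non-optimal starting point.

\begin{thm}[Without Global Boundedness or Sparsity]\label{thm:rate}
Assume (i), (iii), (iv), and (ii) at $\w_0$, with $F(\w_0)>0$. Run SGD with the parameters \eqref{eq:eta0} and \eqref{eq:param}. Let $n$ be so large that $\eta_0>0$, $n^2\ge L$ and
\begin{align}\label{eq:n2}
n\ge\bigl(32\kappa^3\log(1/\delta)+2\kappa^2L/\mu\bigr)\log^2n.
\end{align}
Put $A:=\frac{16eG^4B^4L^2}{\mu^4F(\w_0)}$ and $R:=\max\bigl(1,\frac{\mu A}{G^2B^2L}\bigr)$. With probability at least $1-\delta$,
\begin{align}\label{eq:rate}
F(\w_n)\le\frac A{n^2}\qquad\text{and}\qquad F(\w_{n+t})\le\frac{\kappa R^{4\kappa}A}{n^2}.
\end{align}
On the same event, \eqref{eq:main} holds with $C=1$ once $n$ exceeds a threshold depending only on $G,B,L,\mu$ and $F(\w_0)$.
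\end{thm}
\noindent{\bf Remark.} The bounds \eqref{eq:rate} contain no logarithm and do not depend on $d$, but the second constant is exponential in $\kappa$. The rate $1/n^2$ is already reached at the end of the first epoch. The proof shows only that the later epochs preserve it.

\section{Proofs}
We prove the statements in the order given. Apart from calculus and elementary probability, the only result we quote is the Azuma--Hoeffding inequality, which is used for Theorem~\ref{thm:rate}.

\subsection{Proof of Theorem~\ref{thm:main}}
By (ii), $\overline F:=\sup F$ is finite. For any $\w$, apply \eqref{eq:smooth} with $\bu=\w+\nabla F(\w)/L$, and then (iv):
\[
\overline F\ \ge\ F\Bigl(\w+\frac{\nabla F(\w)}L\Bigr)\ \ge\ F(\w)+\frac{\|\nabla F(\w)\|^2}{2L}\ \ge\ \Bigl(1+\frac\mu L\Bigr)F(\w).
\]
Taking the supremum over $\w$ gives $\overline F\ge(1+\mu/L)\overline F$, so $F\equiv0$. The right side of \eqref{eq:main} is positive, so \eqref{eq:main} holds surely, however many steps are taken. \qed

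\subsection{Proof of Lemma~\ref{lem}}
We use the standard argument that the PL condition implies quadratic growth \citep{otto,karimi16}. Follow the gradient flow $\dot\bv=-\nabla F(\bv)$ from $\bv(0)=\w$. By (iv), $F(\bv(\tau))\le e^{-2\mu\tau}F(\w)$. The flow is stationary where $F=0$, and elsewhere
\[
-\frac{d}{d\tau}\sqrt{\frac{2F(\bv)}\mu}=\frac{\|\nabla F(\bv)\|^2}{\sqrt{2\mu F(\bv)}}\ge\|\nabla F(\bv)\|=\|\dot\bv\|.
\]
The curve therefore has length at most $\sqrt{2F(\w)/\mu}$, and it converges to a point where $F=0$, hence $M=0$. Since $M$ is $G$-Lipschitz, $M(\w)\le G\sqrt{2F(\w)/\mu}$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
Take an integer $1\le m\le n$ with $m\eta_0G^2\le1/4$, and consider the last $m$ steps of the first epoch. Set
\[
\bu:=\w_{n-m},\qquad \Sigma:=\sum_{k=n-m+1}^n|r(\bu;\z_k)|,\qquad \Delta:=G\sum_{k=n-m+1}^n\|\w_k-\w_{k-1}\|.
\]
During these steps every residual stays within $\Delta$ of its value at $\bu$. Hence
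\[
\Delta\le\eta_0G^2\sum_{k=n-m+1}^n|r(\w_{k-1};\z_k)|\le\frac{\Sigma+m\Delta}{4m},\qquad\text{so}\qquad\Delta\le\frac\Sigma{3m}\le\frac{M(\bu)}3.
\]
Suppose that $\w_n$ is $s$-sparse, with residual vector $\brho$. Then $\|\brho\|_1^2\le s\|\brho\|^2\le s\|\brho\|_1\|\brho\|_\infty$, and so
\[
\tfrac23\Sigma\le\Sigma-m\Delta\le\|\brho\|_1\le s\|\brho\|_\infty\le s\bigl(M(\bu)+\Delta\bigr)\le\tfrac43sM(\bu).
\]
We have shown that
\begin{align}\label{eq:key}
\w_n\text{ is $s$-sparse}\quad\Longrightarrow\quad\Sigma\le2sM(\bu).
\end{align}
Conditionally on $\bu$, the $m$ terms of $\Sigma$ are independent, and each has essential supremum $M(\bu)$. Recall also that $M(\bu)=0$ implies $F(\w_k)=0$ for all $k\ge n$.

\medskip\noindent{\bf Part (a).} Choose $m=\lfloor2s\rfloor+1\le\min(3s,n)$. This choice is allowed, because \eqref{eq:n} and $\log(2n/s)\ge1$ give
\[
m\eta_0G^2\le\frac{3s\kappa\log n}n\le\frac{\log n}{2(1+\log n)^2}\le\frac18.
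\]
If $M(\bu)>0$, then with positive conditional probability all $m$ terms exceed $(2s/m)M(\bu)$, since $2s/m<1$. In that case $\w_n$ is not $s$-sparse, by \eqref{eq:key}. Hence $M(\bu)=0$ almost surely.

\medskip\noindent{\bf Part (b).} We may assume $F\not\equiv0$, so that $\kappa\ge1$. Choose $m=\lceil2\kappa(2s+\log(1/\delta))\rceil$. This choice is allowed, because $m\le n/(4\kappa\log n)$. Condition on $\bu$, and suppose $M(\bu)>0$. For a fresh example $\z$, the variable $Y=|r(\bu;\z)|/M(\bu)$ lies in $[0,1]$, and Lemma~\ref{lem} gives $\E Y\ge\E Y^2=2F(\bu)/M(\bu)^2\ge1/\kappa$. By Markov's inequality and $e^{-Y}\le1-Y/2$,
\[
\Pr\bigl(\Sigma\le2sM(\bu)\mid\bu\bigr)\le e^{2s}\bigl(\E e^{-Y}\bigr)^m\le e^{2s-m/(2\kappa)}\le\delta.
\]
Together with \eqref{eq:key}, this proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
Write $F_k:=F(\w_k)$. By (i) and Lemma~\ref{lem}, every step satisfies
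\begin{align}\label{eq:g}
\|\g_k\|\le GM(\w_{k-1})\le G\sqrt{2\kappa F_{k-1}}.
\end{align}

\noindent{\bf The first epoch.} For $k\le n$, let $X_k:=\langle\nabla F(\w_{k-1}),\g_k\rangle/F_{k-1}$, with $X_k:=2\mu$ if $F_{k-1}=0$. By \eqref{eq:smooth} and \eqref{eq:g},
\[
F_k\le F_{k-1}\bigl(1-\eta_0X_k+\eta_0^2L\kappa G^2\bigr)\le F_{k-1}\exp\bigl(-\eta_0X_k+\eta_0^2L\kappa G^2\bigr).
\]
The example $\z_k$ is fresh, so (iv) gives $\E[X_k\mid\z_1,\dots,\z_{k-1}]\ge2\mu$. From \eqref{eq:g} and $\|\nabla F\|^2\le2G^2F$ we get $|X_k|\le c:=2G^2\sqrt\kappa$. The Azuma--Hoeffding inequality \citep{hoeffding} states that a sum of $n$ adapted variables in $[-c,c]$ falls more than $c\sqrt{2n\log(1/\delta)}$ below the sum of their conditional means with probability at most $\delta$. Hence, with probability at least $1-\delta$,
\[
F_n\le F_0\exp\Bigl(-2\mu\eta_0n+\eta_0c\sqrt{2n\log(1/\delta)}+n\eta_0^2L\kappa G^2\Bigr).
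\]
By $\eta_0\le\log(n)/(\mu n)$ and \eqref{eq:n2}, each of the last two terms in the exponent is at most $1/2$. Substituting \eqref{eq:eta0} in the first term gives $F_n\le A/n^2$.

\medskip\noindent{\bf The later epochs.} This part is deterministic. By \eqref{eq:g}, $M(\w_k)\le(1+\eta G^2)M(\w_{k-1})$ for $k>n$. Summing the step lengths gives $G\|\w_{n+t}-\w_n\|\le(e^{\eta G^2t}-1)M(\w_n)$. The function $\sqrt{2F}$ is the $L^2(\cP)$ norm of the residual, so it is $G$-Lipschitz. Lemma~\ref{lem} and $\kappa\ge1$ now give
\begin{align}\label{eq:late}
F_{n+t}\le\Bigl(1+\sqrt\kappa\,\bigl(e^{\eta G^2t}-1\bigr)\Bigr)^2F_n\le\kappa e^{2\eta G^2t}F_n.
\end{align}
Since $\eta=1/n^2$, we have $F_n/\theta\le R$. The choice of $t$ in \eqref{eq:param} therefore gives $e^{2\eta G^2t}\le R^{4\kappa}$, which proves \eqref{eq:rate}.

It remains to deduce \eqref{eq:main} for large $n$. If $T>n$, the first term on the right of \eqref{eq:main} is at least $3\kappa B^2\log^2(n)/n^2$, which eventually exceeds the bound in \eqref{eq:rate}. Otherwise $F_n\le e^{\mu/(2n)}\theta$ and $\eta G^2t\le G^2/n$. The first inequality in \eqref{eq:late} then gives $F_{n+t}\le(1+o(1))\theta$, which is eventually below the second term $2\theta$. \qed

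\section{Conclusions}
The multi-epoch bound of \citet{xu} holds as stated, and its proof needs no empirical process theory. It holds because boundedness and the global PL condition force the risk to vanish. When boundedness is localized, the sparsity assumption causes a similar collapse. When both are removed, the same algorithm still attains the rate $O(1/n^2)$, but it does so within one epoch. This rate therefore does not separate multi-pass SGD from one-pass SGD.

\appendix
\section{A Counterexample to the Uniform Gradient Bound}\label{app}
Like the examples of \citet{shalev}, the following one exploits coordinates that the sample never touches. Let $x$ be uniform on $\{1,\dots,2n\}$, let $y=0$, and set
\[
\w=(a,b_1,\dots,b_{2n}),\qquad f(\w;x)=\sin(2a)\sin(b_x).
\]
The loss has period $\pi/2$ in $a$, and its only non-zero partial derivatives are
\[
\partial_a\ell=\sin(4a)\sin^2(b_x),\qquad\partial_{b_x}\ell=\tfrac12\sin^2(2a)\sin(2b_x).
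\]
We have $\min F=0$, and (i)--(iii) hold everywhere with $G=2$, $B=1$ and $L=5$.

Start from $a=\pi/8$ and $b_1=\dots=b_{2n}=\pi/4$, with $\eta_0=\pi$. A step on a new input $x$ shifts $a$ by $-\pi/2$ and sets $b_x=0$. A step on an input already seen does nothing. So all training residuals vanish at $\w_n$, this point is $1$-sparse, and SGD stays there forever. At any iterate, let $q\ge1/2$ be the fraction of inputs not yet seen. Then
\[
F=\frac q8\ge\frac1{16},\qquad\partial_aF=\frac q2\ge\frac14,\qquad\|\nabla F\|^2\ge2qF\ge F.
\]

Theorem~2 of \citet{xu}, which does not assume the PL condition, would give $\|\nabla F(\w_n)-\nabla F_\cS(\w_n)\|\le CGB\log(1/\delta)/n$ with probability $1-3\delta$. Here the left side is surely at least $1/4$, so that statement fails for large $n$.

In addition, (iv) holds with $\mu=1/2$ at every iterate, and \eqref{eq:n} holds with $s=1$ for large $n$. Yet $F(\w_{n+t})\ge1/16$, while the right side of \eqref{eq:main} tends to zero. Thus, if the PL condition is assumed only along the trajectory, \eqref{eq:main} requires a restriction on the first epoch, such as the one in Theorem~\ref{thm:local}.

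\end{document}
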